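# Empowerment Is Closeness Centrality at a Shorter Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empowerment is widely believed to identify central states, but it has not been known which centrality it measures. We find the formula. In a deterministic environment where the agent can stay in place, discounted empowerment equals the logarithm of decay centrality, at an explicit discount smaller than the agent's own, unless a bottleneck is congested. We give the exact congestion threshold and the exact value beyond it. The same formula governs large stochastic lattice environments, with travel time in place of distance and a local correction for noise. In these regimes, empowerment ranks states as expected goal-reaching value does. The formula also shows that optimal skills with horizon $L$ travel only about $L/\log L$ steps. Finally, we show that rare action noise can move the most empowered state from the median of a graph to its mean.

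## 1 Introduction

A courier who does not yet know the next address should wait close to all addresses. **Closeness centrality** measures this advantage with distances. **Empowerment** measures it with bits, as the capacity of the channel from an agent's skills to its future state [1]. Experiments have long suggested that the two agree [2], and that empowerment finds gateways between regions [3]. The AI Empowerment Hypothesis adds that empowered states should be good starting points for goal-directed tasks [4].

Ji et al. [5] recently described empowerment as the radius of the reachable occupancy polytope and rewrote it in terms of hitting times. Both descriptions still contain an optimization over skills. They therefore leave open how empowerment depends on the distances in the environment. In this work, we solve that optimization.

**Empowered States Are Close to Everything.** Consider a deterministic environment with a stay action, discount $\gamma$ and shortest-path distance $d$. Unless a bottleneck is congested, empowerment is exactly

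$$
\mathcal E(s)=\log\sum_g\beta^{\,d(s,g)},\qquad \beta=\gamma\,(1-\gamma)^{(1-\gamma)/\gamma}. \tag{1}
$$

The sum is a closeness centrality. It is also the total optimal value of reaching each goal $g$ at discount $\beta$. Congestion is measured by a betweenness centrality, and beyond the threshold the formula holds with tolls on the bottlenecks (Theorem 4.2).

**The Formula Survives Noise.** For controlled random walks whose noise and drift vary slowly in space, the rescaled empowerment converges to the continuum version of (1) (Theorem 4.4). The noise need not be small. Its whole effect is captured by travel times and by the least entropy with which the agent can hold its position.

**Moving Costs Information.** An observer who does not know the time cannot tell where along its path a moving skill will be. Each step therefore costs entropy, which is why $\beta<\gamma$. This cost shortens the horizon $L=1/(1-\gamma)$ to about $L/\log L$. In a continuum limit with a fixed physical horizon, optimal skills collapse onto the start state (Corollary 4.5).

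## 2 Related Work

Anthony et al. [2] reported a strong empirical correlation between open-loop empowerment and closeness. For deterministic dynamics and a fixed number of steps, empowerment is the log of the number of reachable states [4]. We study the discounted, closed-loop definition of [5], whose polytope geometry goes back to Eysenbach et al. [6].

The known links to task performance are inequalities. Ji et al. [5] lower bound adaptation to Gaussian rewards and show that their bound does not rank states. Modirshanechi et al. [7] bound skill information in terms of goal sensitivity. Ruiz-Serra et al. [8] lower bound a trajectory-level empowerment through the *individual power* of Heitzig and Potham, and show that the converse fails in general. Individual power is $\log\sum_gC_g^\zeta$, where $C_g$ is the discounted probability of attaining $g$. Equation (1) identifies it with empowerment under optimal pursuit of single states, with exponent $\zeta=\log\beta/\log\gamma>1$.

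**Skills That Barely Move.** The tendency of mutual information to produce static skills motivates distance-based objectives [9], and related failures appear at scale [10]. Ji et al. [5] construct an MDP whose skills all end in a small ball. We show that optimal skills choose such a ball even when they could go much farther.

**Tools.** Decay centrality comes from network economics [11]. With two states, (1) is the classical capacity of the Z-channel, and solving for a capacity by equalizing divergences is Muroga's method [12]. Our stochastic proof uses the Barber–Agakov bound [13], Lions' concentration-compactness argument [14], and the smoothing of distance functions familiar from Hamilton–Jacobi theory.

## 3 Preliminaries

### 3.1 Discounted Occupancy and Empowerment

Fix $\gamma\in(0,1)$, and write $\varepsilon=1-\gamma$ and $L=1/\varepsilon$. Let $\tau$ be an independent time with $\Pr(\tau=t)=\varepsilon\gamma^t$ for $t\ge0$. The *occupancy* of a policy started at $s$ is the law of $S_+=S_\tau$. A *skill set* is a family of policies indexed by a random variable $Z$.

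**Definition 3.1 (Potential empowerment [5]).** $\mathcal E(s)$ is the supremum of $I(Z;S_+\mid S_0=s)$ over all skill sets and all laws of $Z$.

Logarithms are natural. We write $H$ for entropy and $h$ for binary entropy. The constant in (1) is $\beta=e^{-\theta}$, where

$$
\theta=h(\gamma)/\gamma\sim(\log L)/L\qquad\text{as }\gamma\to1 .
$$

### 3.2 Distances and Centralities

Draw an edge $u\to v$ if $u\ne v$ and some action can lead from $u$ to $v$. Let $d$ be the directed distance in this graph. The *decay centrality* of $s$ is

$$
D_\beta(s)=\sum_g\beta^{\,d(s,g)} .
$$

A *routing* from $s$ assigns a random shortest path to each reachable $g$. Its *discounted betweenness* at $v$ is

$$
B(v)=\sum_{g\neq v}\beta^{\,d(v,g)}\Pr(\text{the path to }g\text{ visits }v).
$$

A *navigation MDP* is a finite deterministic MDP with a stay action at every state. It may have walls, one-way moves and keys. We write $n$ for its number of states.

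A *flow* from $s$ is a nonnegative function $f$ on edges, with total $|f|=\sum_ef(e)$. It deposits the mass $m_f(v)=\mathbf 1[v=s]+f_{\rm in}(v)-f_{\rm out}(v)$ at $v$. Given *tolls* $\lambda(v)\ge0$, let $d_\lambda$ be the distance when a step out of $v$ costs $\theta+\lambda(v)$.

## 4 The Centrality Behind Empowerment

We identify the centrality in three settings.

- Section 4.1 solves navigation MDPs exactly, at every horizon.
- Section 4.2 extends the formula to large stochastic environments.
- Section 4.3 treats a fixed graph with rare noise and very long horizons.

### 4.1 Empowerment, Closeness, and Bottlenecks

One direction of (1) needs no assumption on the dynamics.

**Proposition 4.1 (Closeness bounds empowerment).** *In every MDP with countably many states, $\mathcal E(s)\le\log D_\beta(s)$.*

**Geometric intuition.** A skill that follows a shortest path and then stops has entropy exactly $\theta$ times its expected distance from $s$. All such skills thus lie on one KL sphere around the distribution $q\propto\beta^{d(s,\cdot)}$. The bound is attained if they can be mixed to produce $q$. The only obstacle is that skills passing through a state may already leave more mass there than $q$ allows.

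**Theorem 4.2 (Exact empowerment of navigation MDPs).** *In every navigation MDP, for every $\gamma$ and $s$, the following hold.*

*(a) Empowerment is entropy minus transport cost, and equivalently a closeness centrality with tolls:*

$$
\begin{aligned}
\mathcal E(s)&=\max_{f}\big\{H(m_f)-\theta|f|\;:\;f_{\rm out}(v)\le(L-1)\,m_f(v)\text{ for all }v\big\}\\
&=\min_{\lambda\ge0}\ \log\sum_g\exp\big((L-1)\lambda(g)-d_\lambda(s,g)\big).
\end{aligned}
$$

*(b) Equation (1) holds if and only if some routing from $s$ has $B(v)\le L-1$ for all $v$.*

*(c) Let $M\ge L$ satisfy $\mathcal E(v)\le\log M$ for all $v$, and set $\beta_M=(M-1)M^{-1/\gamma}$. Then*

$$
\log D_{\beta_M}(s)\le\mathcal E(s)\le\log D_\beta(s).
$$

*Since $\beta_L=\beta$, equation (1) holds at every state if $n\le L$, or more generally if $\max_vD_\beta(v)\le L$.*

We prove both results in Appendix B. Part (a) replaces a search over policies by a concave program with one variable per edge. Its tolls are positive only at states where the constraint is tight, which the resulting skills cross without stopping. Part (c) holds with $M=\max(n,L)$, so congestion changes the effective horizon by at most a logarithmic factor. Its lower bound is attained by a root with $K\ge L^{1/\gamma}$ absorbing leaves and $M=K^\gamma$.

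For example, the $5\times5$ grid of [5] has $\gamma=0.95$, so $\beta\approx0.811$. Its largest decay centrality is $(1+2\beta+2\beta^2)^2\approx15.5$, which is below $L=20$. The whole landscape is therefore given by (1), with $2.742$ nats at the center and $2.470$ at a corner. Their key environment has at most $50$ states and $L=100$, so (1) is exact there too.

**Corollary 4.3 (Empowerment ranks states).** *Consider a navigation MDP with $\max_vD_\beta(v)\le L$.*

*(i) Let $\sigma_g$ be the hitting time of $g$. Then $e^{\mathcal E(s)}/n$ equals the optimal value $\max_\pi\mathbb E[\beta^{\sigma_g}]$ averaged over a uniform goal $g$.*

*(ii) Suppose the graph is strongly connected with diameter $\Delta$, and $\theta n\Delta^2<2$. Then $\sum_gd(s,g)<\sum_gd(s',g)$ implies $\mathcal E(s)>\mathcal E(s')$.*

Part (i) is an exact form of the AI Empowerment Hypothesis. Part (ii) proves the relation to classical closeness suggested in [2], for the discounted definition and all $\gamma$ close enough to one.

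**Which Doors Are Empowered?** In an undirected graph, suppose that removing $v$ leaves only components with fewer than $n/2$ states. Moving a distance $r$ from $v$ into a component $C$ raises the total distance by at least $r(n-2|C|)>0$. Such a door is thus the unique most empowered state at long horizons.

Other doors need not be favored. Attach a path of two edges to a clique of size $m\ge4$, and let $L\ge n$. The middle vertex of the path is a cut vertex, yet its decay centrality is below that of every clique vertex by at least $\beta(1-\beta)(m-3-\beta)$.

### 4.2 Stochastic Environments and the Continuum Limit

For each $\gamma$, consider an MDP on $\mathbb Z^k$ with a fixed finite action set. Action $a$ at $x$ adds an increment $\xi\sim\nu_\gamma(\cdot\mid x,a)$ with $|\xi|\le b$, where $b$ is fixed. We measure space in units of

$$
R=1/\theta\sim L/\log L .
$$

**Assumption 1 (Controllability).** There is $c>0$ such that, for all $\gamma$ and $x$, the convex hull of the mean increments contains the ball of radius $c$ about $0$. Also, each of the $2k$ unit steps has probability at least $c$ under some action.

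**Assumption 2 (Slow variation).** There are laws $\nu(\cdot\mid y,a)$, continuous in $y\in\mathbb R^k$, such that for every $r$,

$$
\max_{a,\ |x|\le rR}\|\nu_\gamma(\cdot\mid x,a)-\nu(\cdot\mid x/R,a)\|_1\to0\qquad\text{as }\gamma\to1 .
$$

These assumptions allow slippery actions, wind and uneven terrain. The agent need not be able to stand still. The limit dynamics define two quantities.

- Let $K(y)$ be the convex hull of the mean increments at $y$. The **travel time** $T(y_0,y)$ is the least duration of a Lipschitz curve $\Gamma$ from $y_0$ to $y$ with $\dot\Gamma\in K(\Gamma)$ almost everywhere.
- Let $P_y$ be the translation-invariant MDP on $\mathbb Z^k$ with increments $\nu(\cdot\mid y,a)$. The **holding entropy** $\kappa(y)$ is the infimum of the entropies of stationary distributions of policies in $P_y$.

**Theorem 4.4 (Scaling limit of empowerment).** *Under Assumptions 1 and 2, let $\gamma\to1$ and $s/R\to y_0$. Then*

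$$
\mathcal E(s)-k\log R\;\longrightarrow\;\log\int_{\mathbb R^k}e^{-T(y_0,y)-\kappa(y)}\,dy .
$$

*For any skill sets whose mutual information is $\mathcal E(s)-o(1)$, the law of $S_+/R$ converges weakly to the density proportional to this integrand. Moreover, $\max_\pi\mathbb E[\beta^{\sigma_g}]\to e^{-T(y_0,y)}$ whenever $g/R\to y$.*

The proof is in Appendix C. In the limit, empowerment is the log of total goal-reaching value at discount $\beta$, with each goal weighted by the precision $e^{-\kappa}$ with which it can be held. Information and reward therefore rank start states in the same way for this family of tasks.

The scale $R$ matters. The usual way to discretize a continuous problem keeps the physical horizon fixed, so that the lattice spacing is $1/L$.

**Corollary 4.5 (Optimal skills collapse at a fixed physical horizon).** *Let $\nu$ be continuous, and let $\nu_\gamma(\cdot\mid x,a)=\nu(\cdot\mid x/L,a)$ satisfy Assumption 1. If $s/L\to y_0$, then*

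$$
\mathcal E(s)-k\log\frac{L}{\log L}\;\longrightarrow\;\log\big(k!\operatorname{vol}K(y_0)\big)-\kappa(y_0).
$$

*For asymptotically optimal skill sets, $|S_+-s|$ is of order $L/\log L$ in probability.*

The limit depends only on the dynamics at $y_0$, so it contains no information about centrality. The agent could travel a physical distance of order one. Yet on every bounded Lipschitz reward, a skill drawn from the optimal source earns asymptotically just the reward at $y_0$.

### 4.3 Which Center Does a Noisy Agent Choose?

Now fix a connected undirected graph with $n$ vertices. An action selects the current vertex or a neighbor. With probability $\eta>0$, the selection is replaced by a uniformly random one of these options.

**Theorem 4.6 (Median, mean, and the crossover between them).** *There is a number $C_\eta$, independent of $s$ and $\gamma$, such that as $\varepsilon+\eta\to0$,*

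$$
\mathcal E(s)=C_\eta-\frac{\varepsilon}{n}\sum_g\sum_{j=1}^{d(s,g)}\log\frac1{\eta^j+\varepsilon}+O(\varepsilon).
$$

*The implied constant depends only on the graph.*

The proof is in Appendix D. If $\varepsilon=\eta^m$, the $j$th summand is $\min(j,m)\log(1/\eta)+O(1)$. The loss of a goal is then quadratic up to distance $m$ and linear beyond it, like Huber's loss [15]. For $m=1$, the most empowered state is a *median*, which minimizes $\sum_gd$. For $m$ at least the diameter, it is a discrete *mean*, which minimizes $\sum_gd(d+1)$.

These can differ. If a hub has five leaves and a tail of five vertices, the median is the hub and the mean is the first tail vertex.

## 5 Discussion, Limitations, & Future Work

Empowerment measures closeness at the discount $\beta$, corrected for congestion and for noise. This gives a rule for choosing the discount in a large lattice environment. To find states that are central for tasks of length $R$, skills should be trained with a horizon near $R\log R$.

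**Limitations & Future Work.** For arbitrary MDPs we prove only the upper bound of Proposition 4.1. Theorem 4.2 requires deterministic moves and a stay action. Theorem 4.4 gives no rate, and it excludes hard walls, momentum and non-lattice noise. Our ranking statements concern goal-reaching rewards, so they are consistent with the counterexamples of [5] for other reward priors. A scaling limit for mechanical systems, where holding a state also constrains the velocity, is a natural next step.

## A Preliminaries for Proofs

For a nonnegative measure $\mu$ on state–action pairs, let $\bar\mu$ be its state marginal and $\mu P$ the measure of the next state. We use three standard facts.

**Fact A.1 (Flow equation [16, §6.9]).** The state–action occupancies from $s$, over all history-dependent policies, are the probability measures satisfying $\bar\mu=\varepsilon\delta_s+\gamma\mu P$. Each is induced by the stationary policy $\mu(x,a)/\bar\mu(x)$. In a finite MDP, each is a mixture of occupancies of deterministic stationary policies.

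**Fact A.2 (Information radius [17, Chs. 4–5]).** If skills have occupancies $p_z$ with average $m$, then for every $q$,

$$
I(Z;S_+)+D_{\rm KL}(m\|q)=\mathbb E\,D_{\rm KL}(p_Z\|q).
$$

For a polytope of distributions on a finite set, capacity is attained by a source on its vertices. If $q^\star$ is the optimal average, every $p$ in the polytope has $D_{\rm KL}(p\|q^\star)$ at most the capacity, with equality for the skills used.

**Fact A.3 (Decoder bound [13]).** Consider finitely many skills and $Q\ge0$ with $\sum_zQ(z\mid x)\le1$ for all $x$. Let $c_z=\mathbb E_{p_z}[-\log Q(z\mid S_+)]$. The source proportional to $e^{-c_z}$ gives $I(Z;S_+)\ge\log\sum_ze^{-c_z}$.

The next lemma is the source of the constant $\theta$.

**Lemma A.4 (Travel costs entropy).** *Let $N$ take values in $\{0,1,\dots\}$, and let $a\in(0,1)$. If $\Pr(N>j)\le\frac a{1-a}\Pr(N=j)$ for all $j$, then*

$$
H(N)\ge\frac{h(a)}a\,\mathbb EN .
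$$

*The hypothesis holds with $a=\gamma$ for $N=\phi(S_+)$ whenever the nonnegative integer $\phi(S_t)$ starts at $0$ and rises by at most one per step. Equality holds for $a=\gamma$ and $N=\min(\tau,\ell)$, where $0\le\ell\le\infty$.*

*Proof.* Put $a_j=\Pr(N>j\mid N\ge j)\le a$. The chain rule gives $H(N)=\sum_j\Pr(N\ge j)h(a_j)$. Concavity gives $h(a_j)\ge a_jh(a)/a$, with equality if $a_j\in\{0,a\}$. Summing proves the inequality and the equality case.

For the remaining claim, let $\sigma$ be the first time that $\phi(S_t)=j$. Then

$$
\Pr(N>j)\le\Pr(\tau>\sigma)=\tfrac\gamma\varepsilon\Pr(\tau=\sigma)\le\tfrac\gamma\varepsilon\Pr(N=j).\qquad\square
$$

## B The Exact Formula

*Proof of Proposition 4.1.* Lemma A.4 with $\phi=d(s,\cdot)$ shows that every occupancy $p$ satisfies

$$
H(p)\ge\theta\,\langle p,d(s,\cdot)\rangle. \tag{2}
$$

We may assume $D_\beta(s)<\infty$. For $q=\beta^{d(s,\cdot)}/D_\beta(s)$, inequality (2) says $D_{\rm KL}(p\|q)\le\log D_\beta(s)$. Apply Fact A.2. $\square$

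*Proof of Theorem 4.2.* Discard the states unreachable from $s$. Note that $\gamma/\varepsilon=L-1$.

**(a) Flows give skills.** Let $f$ be feasible, and write $m=m_f$. At each $u$, put mass $f(u,v)/(L-1)$ on an action leading to $v$. Put the rest of $m(u)$ on staying. The constraint makes this measure $\mu$ nonnegative, and the definition of $m_f$ is its flow equation.

By Fact A.1, $\mu$ is a mixture of deterministic stationary policies, which we take as skills. Skill $z$ moves for $\ell_z\le\infty$ steps and then stays forever. Its outcome is a function of $\min(\tau,\ell_z)$, so Lemma A.4 gives

$$
H(p_z)\le\theta\,\mathbb E\min(\tau,\ell_z)=\theta(L-1)\Pr(\tau<\ell_z).
$$

The last probability is the mass that skill $z$ puts on moving actions. Its average over $z$ is $|f|/(L-1)$. Hence $I(Z;S_+)\ge H(m)-\theta|f|$.

**Skills give flows.** By Facts A.1 and A.2, optimal skills can be taken deterministic and stationary. The distinct states visited by such a skill form a path $v_0=s,v_1,v_2,\dots$. Let $N$ be the index of $S_+$, and set $f_z(v_j,v_{j+1})=\Pr(N>j)$.

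Then $m_{f_z}=p_z$. Lemma A.4 shows that $f_z$ is feasible and that $\theta|f_z|=\theta\,\mathbb EN\le H(p_z)$. The average flow $f$ is feasible and satisfies $I(Z;S_+)\le H(m_f)-\theta|f|$.

**Duality.** The policy that chooses uniformly between staying and each outgoing edge gives a flow satisfying every constraint strictly. Strong Lagrange duality therefore holds, and the dual minimum is attained. The Lagrangian is

$$
H(m)+(L-1)\langle m,\lambda\rangle-\sum_{u,v}(\theta+\lambda(u))f(u,v).
$$

For fixed $m=m_f$, the least value of the last sum is $\langle m,d_\lambda(s,\cdot)\rangle$. Maximizing over distributions $m$ gives the second formula.

**(b)** With $q\propto\beta^{d(s,\cdot)}$, the objective equals

$$
\log D_\beta(s)-D_{\rm KL}(m_f\|q)-\theta\big(|f|-\langle m_f,d(s,\cdot)\rangle\big).
$$

Both subtracted terms are nonnegative. They vanish exactly when $f$ carries mass $q(g)$ to each $g$ along shortest paths. For such a flow, $f_{\rm out}(v)=q(v)B(v)$, because $d(s,g)=d(s,v)+d(v,g)$ whenever $v$ is on a shortest path to $g$. Feasibility is thus the condition $B(v)\le L-1$.

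**(c)** Differentiation shows that $\beta_M$ decreases for $M\ge L$. Fix a shortest-path tree from $s$. Let $V(v)\le\mathcal E(v)$ be the value of the program with source $v$, restricted to the subtree at $v$. Put $W=\sum_ue^{V(u)}$, summing over the children $u$ of $v$.

Send mass $a\le\gamma$ from $v$ to its children in proportion to $e^{V(u)}$, and continue with their rescaled optimal flows. This flow is feasible, so

$$
V(v)\ge h(a)-\theta a+a\log W .
$$

If $W\le L^{1/\gamma}$, then $a=\beta W/(1+\beta W)$ is at most $\gamma$, and gives $e^{V(v)}\ge1+\beta W$. Otherwise, $a=\gamma$ gives $e^{V(v)}\ge W^\gamma$. In that case $L\le W^\gamma\le M$, and $W^\gamma=1+\beta_{W^\gamma}W$.

In both cases $e^{V(v)}\ge1+\beta_MW$. Induction from the leaves yields $e^{V(s)}\ge D_{\beta_M}(s)$. For the final assertion, Proposition 4.1 allows $M=L$. $\square$

*Proof of Corollary 4.3.* The optimal value of goal $g$ is $\beta^{d(s,g)}$, which proves (i). For (ii), the bounds $1-x\le e^{-x}\le1-x+x^2/2$ give $D_\beta(s)-D_\beta(s')\ge\theta-\theta^2n\Delta^2/2>0$. $\square$

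## C The Scaling Limit

Throughout, $C$ denotes constants depending only on $k,b,c$. The term $o(1)$ refers to $\gamma\to1$ with the other parameters fixed. We write

$$
T(y)=T(y_0,y),\qquad \ell=\lceil\log L\rceil,\qquad \Lambda(x)=\log(2+|x|).
$$

Let $m_0$ be the distribution on $\mathbb Z^k$ proportional to $(2+|x|)^{-k-1}$, so that $-\log m_0\le C\Lambda$. Each $P_y$ inherits Assumption 1. Also, $T$ is $1/c$-Lipschitz and $T(y)\ge|y-y_0|/b$.

### C.1 Two lemmas on controlled walks

**Lemma C.1 (Hitting a point).** *From any $x$, some policy hits $g$ at a time $\sigma$ with*

$$
\mathbb E\sigma\le C|x-g|,\qquad \mathbb E\sum_{t<\sigma}\Lambda(S_t-g)\le C|x-g|\,\Lambda(x-g).
$$

*Proof.* While $r=|S_t-g|$ exceeds a large constant $r_0$, use a mixed action whose mean increment has length $c$ and points at $g$. By Taylor's theorem, $r$ falls in expectation by at least $c/2$, and $r\log(2+r)$ falls by at least $(c/4)\log(2+r)$. Optional stopping gives both bounds up to the time when $r\le r_0$.

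Then attempt the unit steps of a shortest lattice path to $g$. This succeeds with probability at least $c^{kr_0}$. At the first failed step, the distance is at most $r_0+b$, and we restart. The expected number of restarts is bounded. $\square$

In $P_y$, repeatedly taking one step from $0$ and returning gives a stationary distribution with bounded mean of $\Lambda$. Comparison with $m_0$ shows $\kappa\le C$.

**Lemma C.2 (Nearly stationary distributions).** *The function $\kappa$ is lower semicontinuous. Let $\varphi$ be continuous and compactly supported, with $0\le\varphi\le\kappa$, and let $\delta>0$. There is $A<\infty$ such that, for every $y$ and every state–action distribution $\mu$,*

$$
H(\bar\mu)\ge\varphi(y)-\delta-A\|\bar\mu-\mu P_y\|_1 .
$$

*Proof.* Call $\|\bar\mu-\mu P_y\|_1$ the *defect* of $\mu$. It suffices to show that $\liminf H(\bar\mu_i)\ge\kappa(y)$ whenever $y_i\to y$ and the defects at $y_i$ vanish. This gives lower semicontinuity directly. It gives the inequality by taking a convergent subsequence of counterexamples with $A\to\infty$. By continuity of $\nu$, we may take $y_i=y$.

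Let $\tilde\kappa\le\kappa(y)$ be the infimum of these lower limits. A diagonal argument gives a sequence with vanishing defect and entropy tending to $\tilde\kappa$. Each $\bar\mu_i$ has an atom of size at least $e^{-H(\bar\mu_i)}$. Translate this atom to $0$, and pass to a pointwise limit $\mu$ of mass $\alpha>0$. Each stationarity equation involves finitely many coordinates, so $\mu$ is stationary.

Restrict $\mu_i$ to balls growing slowly enough that the restrictions $\mu_i'$ converge to $\mu$ in $\ell^1$. Both $\mu_i'$ and $\mu_i-\mu_i'$ then have vanishing defect. By Fatou's lemma, the normalized first part has limiting entropy at least $\kappa(y)$. If $\alpha<1$, the normalized second part has limiting entropy at least $\tilde\kappa$. Concavity of entropy gives $\tilde\kappa\ge\alpha\kappa(y)+(1-\alpha)\tilde\kappa$, and so $\tilde\kappa\ge\kappa(y)$. $\square$

### C.2 Upper bound

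Fix a small $\delta>0$, a number $r$, and $\varphi$ as in Lemma C.2. Put $T_r=\min(T,r)$. Let $\mu$ be any state–action occupancy from $s$, and let $p=\bar\mu$. All estimates below are uniform in $\mu$.

**Step 1: a function that grows at most at unit speed.** If $v\in K(y)$ and $0<t<1$, then $tv\in K(y')$ for all $y'$ near $y$. Hence $\nabla T_r(y)\cdot v\le1$ wherever $T_r$ is differentiable.

Mollifying $T_r$ gives a smooth $1/c$-Lipschitz function $F$ that is constant outside a ball. By continuity of $K$, we can arrange that $|F-T_r|\le\delta$ and $\nabla F(y)\cdot v\le1+\delta$ for all $v\in K(y)$. Define

$$
f(x)=(1-3\delta)R\,\big(F(x/R)-F(s/R)\big).
$$

One step changes $f$ by at most $b/c$. For $\gamma$ near one, Assumption 2 shows that every action increases $f$ by at most $1-\delta$ in expectation. Also,

$$
\theta f(x)\ge(1-3\delta)T_r(x/R)-3\delta. \tag{3}
$$

**Step 2: the entropy of travel.** For a shift $u\in[0,\ell)$, define the level

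$$
N(x)=\max\big(0,\lfloor(f(x)-u)/\ell\rfloor\big).
$$

Fix $j\ge0$. Choose a smooth function $\chi$ that is zero below $u+j\ell+b/c$ and is a constant at least $(1-\delta)\ell$ above $u+(j+1)\ell-b/c$. We can require $0\le\chi'\le1$ and $|\chi''|=O_\delta(1/\ell)$.

The function $\psi=\chi\circ f$ vanishes at $s$. Its expected increment is zero outside level $j$. On level $j$, it is at most $1-\delta+O_\delta(1/\ell)\le1$. Testing the flow equation against $\psi$ gives

$$
(1-\delta)\varepsilon\ell\,\Pr(N>j)\le\varepsilon\langle p,\psi\rangle=\gamma\langle\mu P-p,\psi\rangle\le\Pr(N=j),
$$

where $N=N(S_+)$. Lemma A.4 applies with $a=1/(1+(1-\delta)\varepsilon\ell)$. For this value, $h(a)/a\sim(1-\delta)\ell\theta$. We have $\mathbb EN\ge\langle p,f\rangle/\ell-2$ and $\ell\theta\to0$. By (3), for $\gamma$ near one,

$$
H(N)\ge(1-5\delta)\langle p,T_r(\cdot/R)\rangle-4\delta. \tag{4}
$$

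**Step 3: the entropy of noise.** Intersect the levels with a grid of cubes of side $\ell$, and call the intersections *pieces*. If $u$ and the grid are shifted uniformly at random, any one step crosses between pieces with probability at most $C/\ell$. Fix shifts for which this holds on average under $\mu$.

Let $\mu_J$ be the restriction of $\mu$ to piece $J$. Since $\|p-\mu P\|_1\le2\varepsilon$,

$$
\sum_J\|\bar\mu_J-\mu_JP\|_1\le2\varepsilon+2C/\ell=o(1).
$$

Choose $y_J\in J/R$. If $\varphi(y_J)>0$, replacing $P$ by $P_{y_J}$ changes $\mu_JP$ by $o(1)\,p(J)$, by Assumption 2. Apply Lemma C.2 to each such normalized piece, and use nonnegativity of entropy on the others. Since $\varphi$ varies by $o(1)$ on a piece, we obtain

$$
H(S_+\mid\text{piece})\ge\langle p,\varphi(\cdot/R)\rangle-2\delta. \tag{5}
$$

**Step 4: conclusion.** The piece determines $N$, so $H(p)$ is at least the sum of the left sides of (4) and (5). Separately, (2) gives $H(p)\ge\mathbb E|S_+-s|/(bR)$. Combining these two bounds with weights $1-\delta$ and $\delta$ gives

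$$
H(p)\ge\langle p,U(\cdot/R)\rangle-7\delta,\qquad U(y)=(1-6\delta)(T_r+\varphi)(y)+\delta|y-y_0|/b .
$$

Let $q(x)\propto e^{-U(x/R)}$. By Fact A.2 and convergence of Riemann sums, every skill set with average occupancy $m$ satisfies

$$
I(Z;S_+)+D_{\rm KL}(m\|q)\le k\log R+\log\int e^{-U}+7\delta+o(1). \tag{6}
$$

Let $r\uparrow\infty$ and $\varphi\uparrow\kappa$, which lower semicontinuity allows. Then let $\delta\downarrow0$. Dominated convergence gives $e^{-U}\to e^{-T-\kappa}$ in $L^1$ along these limits. This proves the upper bound.

### C.3 Lower bound

Our skills travel to a goal and then hold their position. Fix a small $\delta>0$.

**Lemma C.3 (Traveling).** *For each $y$, there are $\rho>0$ and sets $W_y\subset\mathbb Z^k$ of size $o(R)$ with the following property for $\gamma$ near one. Whenever $|g/R-y|\le\rho$, some policy from $s$ is at $g$ at a stopping time $\sigma$ with*

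$$
\mathbb E\sigma\le(T(y)+C\delta)R,\qquad \mathbb E\sum_{t<\sigma}\min_{w\in W_y}\Lambda(S_t-g-w)\le C\delta R\log R .
$$

*Proof.* Take an admissible curve $\Gamma$ from $y_0$ to $y$ of duration $t_1\le T(y)+\delta$, and let it rest at $y$ afterwards. For $0\le j\le\lceil t_1R/\ell\rceil$, let $w_j$ be a lattice point nearest to $R(\Gamma(j\ell/R)-y)$. These points form $W_y$, and the last is $0$.

Take $\rho\le\delta$. First hit $g+w_0$, which is within $2\delta R$ of $s$. By Lemma C.1, this takes expected time at most $C\delta R$ and adds at most $C\delta R\log R$ to the sum.

The velocity $(w_{j+1}-w_j)/\ell$ lies within $o(1)$ of $K(\Gamma(j\ell/R))$. Put $\omega=\delta/(1+t_1)$. If $\rho$ is small, every state within $b\ell$ of $g+w_j$ has a mixed action whose mean is within $\omega$ of that velocity. Use these actions for $\ell$ steps. The expected distance to $g+w_{j+1}$ is then at most $\omega\ell+C\sqrt\ell$. Close this gap using Lemma C.1.

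Each such leg takes expected time at most $(1+C\omega+o(1))\ell$ and adds at most $C\ell\log\ell$ to the sum. Summing over legs proves the lemma, because $\log\ell=o(\log R)$. $\square$

**Lemma C.4 (Holding).** *For each $y$, there are $\rho>0$ and a finitely supported distribution $m_y$ with the following property for $\gamma$ near one. Put $\tilde m_y=(1-\delta)m_y+\delta m_0$. Whenever $|g/R-y|\le\rho$, some policy started at $g$ has*

$$
\mathbb E[-\log\tilde m_y(S_+-g)]\le\kappa(y)+C\delta .
$$

*Proof.* Take a stationary state–action distribution $\mu^*$ of $P_y$ with $H(\bar\mu^*)\le\kappa(y)+\delta$. Let $\mu$ be its conditioning on the ball of integer radius $r$, and put $m_y=\bar\mu$. For large $r$, we have $H(m_y)\le\kappa(y)+2\delta$, and the defect of $\mu$ is at most $C\bar\mu^*\{r-b\le|x|\le r+b\}$.

These shell masses are summable, while $\sum1/(r\log r)$ diverges. We can therefore fix a large $r$ at which the defect is at most $\delta/(2A_r)$, where $A_r=r\log(r/\delta)$. Translate $\mu$ to $g$. For small $\rho$ and $\gamma$ near one, the true dynamics $P$ satisfy

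$$
\bar\mu-\gamma\mu P=e^+-e^-,\qquad \|e^+\|_1+\|e^-\|_1\le\delta/A_r ,
$$

where $e^\pm\ge0$ are supported within $r+b$ of $g$.

We repair this error. Let $\zeta_{uv}$ be the expected discounted count of state–action visits before the policy of Lemma C.1, started at $u$, hits $v$. If $\alpha_{uv}=\mathbb E\gamma^\sigma$ for this policy, then

$$
\bar\zeta_{uv}-\gamma\zeta_{uv}P=\delta_u-\alpha_{uv}\delta_v .
$$

For the pairs used below, $\alpha_{uv}\ge1/2$ when $\gamma$ is near one. Set

$$
X=\mu+\sum_ve^-(v)\,\zeta_{vg}+\sum_v\frac{e^+(v)}{\alpha_{gv}}\,\zeta_{gv}.
$$

Then $\bar X-\gamma XP$ is a multiple of $\delta_g$. Comparing total masses shows that it equals $\varepsilon\|X\|_1\delta_g$. By Fact A.1, $X/\|X\|_1$ is an occupancy from $g$.

The cost $-\log\tilde m_y(x-g)$ is nonnegative and at most $\log(1/\delta)+C\Lambda(x-g)$. By Lemma C.1, each $\zeta$ above has cost at most $CA_r$, so the repair costs at most $C\delta$. The measure $\mu$ costs at most $H(m_y)-\log(1-\delta)$. Dividing by $\|X\|_1\ge1$ cannot increase the cost. $\square$

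**The skill set.** Fix a closed ball $\Omega\subset\mathbb R^k$. Around each $y\in\Omega$, choose an open ball on which both lemmas apply and on which $T+\kappa\ge T(y)+\kappa(y)-\delta$. Take a finite subcover with centers $y_i$, and use it to partition $\Omega$ into cells with null boundaries.

Let $i(x)$ be the cell containing $x/R$, chosen arbitrarily outside $\Omega$. Put $W=\bigcup_iW_{y_i}$, so that $|W|\le R$ for $\gamma$ near one. Use the decoder

$$
Q(g\mid x)=(1-\delta)\,\tilde m_{y_{i(x)}}(x-g)+\frac\delta{|W|}\sum_{w\in W}m_0(x-g-w).
$$

It sums to one over $g\in\mathbb Z^k$.

Use one skill for each $g$ in a cell $i$ such that $g+\operatorname{supp}m_{y_i}$ also lies in that cell. This excludes only $o(R^k)$ lattice points. The skill travels to $g$ by Lemma C.3 and then holds by Lemma C.4.

While it travels, we use the bound

$$
-\log Q(g\mid x)\le\log(R/\delta)+C\min_{w\in W}\Lambda(x-g-w).
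$$

Each time step has weight at most $\varepsilon$, and $\varepsilon R\log R\to1$. Travel therefore costs at most $T(y_i)+C\delta+o(1)$.

While it holds, we use $Q(g\mid x)\ge(1-\delta)\tilde m_{y_i}(x-g)$. This is valid for every $x$: either $i(x)=i$, or $\tilde m_{y_i}(x-g)=\delta m_0(x-g)$. Holding therefore costs at most $\kappa(y_i)+C\delta$. Fact A.3 now gives

$$
\liminf_{\gamma\to1}\big(\mathcal E(s)-k\log R\big)\ge\log\int_\Omega e^{-T-\kappa}-C\delta .
$$

Letting $\delta\downarrow0$ and $\Omega\uparrow\mathbb R^k$ proves the limit in Theorem 4.4.

### C.4 The remaining assertions

For asymptotically optimal skills, (6) makes $\limsup D_{\rm KL}(m\|q)$ arbitrarily small as $U$ approaches $T+\kappa$. The rescaled law $q$ converges weakly to the density proportional to $e^{-U}$. Pinsker's inequality then gives the claimed limit law of $S_+/R$.

For the goal value, Lemma C.3 and Jensen's inequality give $\liminf\max_\pi\mathbb E\beta^{\sigma_g}\ge e^{-T(y)}$. Conversely, the function $f$ of Step 1 has bounded increments and drift at most $1-\delta$. For $\gamma$ near one, $\exp(\theta f(S_t)-\theta t)$ is thus a supermartingale under every policy. Hence $\mathbb E\beta^{\sigma_g}\le e^{-\theta f(g)}$, and (3) gives the matching bound. This completes the proof of Theorem 4.4. $\square$

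*Proof of Corollary 4.5.* Translate $s$ to the origin. Since $R/L\to0$, Assumption 2 holds with the constant field $\nu(\cdot\mid y_0,a)$. The travel time is then the gauge $\|y\|_{K(y_0)}$, and $\int e^{-\|y\|_K}dy=k!\operatorname{vol}K$. Apply Theorem 4.4. $\square$

## D The Median–Mean Crossover

Put $\delta=\varepsilon+\eta$ and $w_j=\log(1/(\eta^j+\varepsilon))$. Note that $w_j=O(\log(1/\delta))$. Write $G(g)=\sum_{j=1}^{d(s,g)}w_j$. Let $C_\eta$ be the capacity of the polytope of stationary distributions. We convert optimal stationary skills into discounted skills, and conversely.

We use one continuity estimate. Suppose two distributions have all entries $\Omega(\eta^n)$ and differ by $O(\varepsilon\delta^{1/3})$. Then their entropies differ by $O(\varepsilon)$. If $\eta\ge\varepsilon$, this follows from the derivative bound $O(\log(1/\eta))$. Otherwise, it follows from the modulus of continuity $O(t\log(1/t))$.

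**Step 1: optimal skills hold goals.** This step applies to both the stationary and the discounted channel. The *geodesic policy* for $g$ moves toward $g$ and then stays. It puts mass $1-O(\delta)$ on $g$, so Fano's inequality gives capacity at least $\log n-O(\delta\log(1/\delta))$.

By Pinsker's inequality, the optimal average is $q=1/n+O(\delta^{1/3})$. By Fact A.2, each skill used has entropy $O(\delta^{1/3})$. It therefore has a *goal* $g$ with $p(g)=1-O(\delta^{1/3})$. The skills with a given goal have total weight $1/n+O(\delta^{1/3})$. The flow equation also gives $p(x)=\Omega(\eta^{d(x,g)})$.

Write $q_\infty$ and $q_s$ for the optimal averages of the two channels.

**Step 2: lower bound.** Let $p$ be an optimal stationary skill with goal $g$. Let $\sigma_v$ be the hitting time of $v$ from $s$ under its geodesic policy. Draw $v$ with probability proportional to $p(v)/\mathbb E\gamma^{\sigma_v}$, travel to $v$, and then follow the policy of $p$.

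The discounted arrival law is proportional to $p$. The resulting occupancy $p'$ is therefore a multiple of $p$ plus the occupancy of the journey. With probability $1-O(\delta^{1/3})$, the journey is a shortest path to $g$ without slips. Let $x_j$ be the vertex of that path at distance $j$ from $g$. Then

$$
p'=(1-\varepsilon d(s,g))\,p+\varepsilon\sum_{j=1}^{d(s,g)}\delta_{x_j}+O(\varepsilon\delta^{1/3}).
$$

Adding mass $u$ to an entry $a$ raises $-a\log a$ by at most $u\log(1/(a+u))$. With Step 1 and the continuity estimate, this gives $H(p')\le H(p)+\varepsilon G(g)+O(\varepsilon)$. Since $\log q_s$ is bounded,

$$
\mathcal E(s)\ge D_{\rm KL}(p'\|q_s)\ge D_{\rm KL}(p\|q_s)-\varepsilon G(g)-O(\varepsilon).
$$

Average over the optimal stationary source and use Fact A.2. This gives $\mathcal E(s)\ge C_\eta-\frac\varepsilon n\sum_gG(g)-O(\varepsilon)$.

**Step 3: tails of optimal discounted skills.** Let $p$ be an optimal discounted skill with goal $g$, induced by a deterministic stationary policy. Write $M_j=p\{x:d(x,g)\ge j\}$. We claim that

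$$
M_j=O(\eta^j+\varepsilon)\qquad\text{for }j\ge1. \tag{7}
$$

The divergence of $p$ from $q_s$ is at least that of the geodesic policy. Hence $M_1\log(1/M_1)\le H(p)=O(\delta\log(1/\delta)+M_1)$, and so $M_1=O(\delta)$. This proves (7) if $\eta\le\varepsilon$.

Suppose $\eta>\varepsilon$, and put $\lambda=\log(1/\eta)$. For any occupancy $p'$,

$$
\langle p',\log(p/q_s)\rangle\le D_{\rm KL}(p'\|q_s)\le\mathcal E(s),
$$

with equality throughout at $p'=p$. Every state is visited, so the policy is optimal at every state for the cost

$$
c(x)=\log\frac{q_s(x)}{p(x)}-\log\frac{q_s(g)}{p(g)} .
$$

Here $c(g)=0$, and $\lambda-O(1)\le c(x)\le d(x,g)\lambda+O(1)$ elsewhere. The optimal discounted cost $V$ satisfies $\varepsilon V(g)=O(\eta\lambda)=o(1)$ and

$$
V(x)-V(g)=\min_\pi\mathbb E_x\sum_{t<\sigma_g}\gamma^t\big(c(S_t)-\varepsilon V(g)\big).
$$

The geodesic policy bounds this by $(1+\dots+d(x,g))\lambda+O(1)$. Each step costs at least $\lambda-O(1)$. Under the optimal policy, the expected discounted number of steps before $\sigma_g$ is therefore $O(1)$ from every state. In particular, $\mathbb E_x\gamma^{\sigma_g}=1-O(\varepsilon)$.

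Assume (7) up to $j$, and assume $\eta^j>\varepsilon$. Then $c(x)\ge\min(d(x,g),j)\lambda-O(1)$. A path to $g$ visits every intermediate distance, so

$$
V(x)-V(g)\ge\big(1+\dots+\min(d(x,g),j)\big)\lambda-O(1).
$$

The optimal action selects an option with least $V$. By our two bounds, it stays at $g$ and moves toward $g$ from distances $1,\dots,j$. The agent can thus get beyond distance $j$ only by starting there or by slipping from distance $j$. Each such visit lasts $O(1)$ discounted steps, so $M_{j+1}=O(\varepsilon+\eta M_j)$. Once $\eta^j\le\varepsilon$, the remaining cases of (7) follow by monotonicity.

**Step 4: upper bound.** Split $p=u+\alpha p^g$ at the first visit to $g$. Here $p^g$ is the occupancy of the same policy started at $g$, and $\alpha=\mathbb E\gamma^{\sigma_g}\ge p(g)=1-O(\delta)$. The measure $u$ has mass at least $\varepsilon\alpha$ at each distance $1,\dots,d(s,g)$ from $g$. Concavity of $-t\log t$ gives

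$$
\begin{aligned}
D_{\rm KL}(p\|q_\infty)&\le\alpha D_{\rm KL}(p^g\|q_\infty)-\sum_xu(x)\Big(\log\frac{q_\infty(x)}{p(x)}-1\Big)\\
&\le D_{\rm KL}(p^g\|q_\infty)-\varepsilon G(g)+O(\varepsilon).
\end{aligned}
$$

The second line uses (7), which makes the bracket positive and at least $w_{d(x,g)}-O(1)$ for $x\ne g$.

The state–action occupancy $\mu$ of $p^g$ satisfies $\bar\mu-\mu P=\varepsilon(\delta_g-\mu P)$. Add to $\mu$ the expected undiscounted visits of the geodesic policy before it hits $g$, started from the measure $\varepsilon\mu P$. The sum is stationary. The added mass is $O(\varepsilon\delta)$, because $\mu P(g)=1-O(\delta)$.

After normalizing, the continuity estimate gives $D_{\rm KL}(p^g\|q_\infty)\le C_\eta+O(\varepsilon)$. Average over the optimal discounted source and use Fact A.2. This gives $\mathcal E(s)\le C_\eta-\frac\varepsilon n\sum_gG(g)+O(\varepsilon)$, which proves Theorem 4.6. $\square$

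## References

1. A. Klyubin, D. Polani, C. Nehaniv. Empowerment: a universal agent-centric measure of control. *IEEE CEC*, 2005.
2. T. Anthony, D. Polani, C. Nehaniv. On preferred states of agents: how global structure is reflected in local structure. *Artificial Life XI*, 2008.
3. T. Jung, D. Polani, P. Stone. Empowerment for continuous agent–environment systems. *Adaptive Behavior*, 2011.
4. C. Salge, C. Glackin, D. Polani. Empowerment: an introduction. In *Guided Self-Organization: Inception*, 2014.
5. C. Ji, V. Myers, S. Levine, B. Eysenbach. The geometry of empowerment. arXiv:2610.07796, 2026.
6. B. Eysenbach, R. Salakhutdinov, S. Levine. The information geometry of unsupervised reinforcement learning. *ICLR*, 2022.
7. A. Modirshanechi, B. Eysenbach, P. Dayan, E. Schulz. Unifying goal-conditioned RL and unsupervised skill learning via control-maximization. arXiv:2605.06145, 2026.
8. J. Ruiz-Serra, T. Gavenčiak, J. Heitzig. Goal revelation as a bridge between information-theoretic empowerment and capability-based human power. arXiv:2611.07247, 2026.
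9. S. Park, J. Choi, J. Kim, H. Lee, G. Kim. Lipschitz-constrained unsupervised skill discovery. *ICLR*, 2022.
10. C. Ji, V. Myers, J. Lin, A. Wingate, S. Levine, B. Eysenbach. Scaling empowered agents. arXiv:2610.13002, 2026.
11. M. Jackson. *Social and Economic Networks*. Princeton University Press, 2008.
12. S. Muroga. On the capacity of a discrete channel I. *Journal of the Physical Society of Japan*, 1953.
13. D. Barber, F. Agakov. The IM algorithm: a variational approach to information maximization. *NIPS*, 2003.
14. P.-L. Lions. The concentration-compactness principle in the calculus of variations: the locally compact case, part 1. *Annales de l'IHP, Analyse Non Linéaire*, 1984.
15. P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.
16. M. Puterman. *Markov Decision Processes*. Wiley, 1994.
17. Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
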